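# A Short Proof of the Sub-Optimality Bound for Offline Distributionally Robust Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Shi and Chi (2024) bounded the sub-optimality of DROP, a pessimistic offline algorithm for linear Markov decision processes (MDPs) with total variation uncertainty, without any coverage assumption. Their proof makes the data independent across time steps by subsampling and then applies self-normalized concentration. This paper gives a short proof whose only concentration tool is Hoeffding's inequality. The key observation is that the penalty of DROP is linear in the features, so one grid in $d+1$ dimensions controls every regression that the algorithm performs. The proof keeps the original algorithm and constants, and also works with the subsampling step deleted. We recover the sample complexity bounds under partial and full coverage as corollaries.

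## 1 Introduction

Distributionally robust offline reinforcement learning (RL) uses recorded trajectories from one environment to find a policy that performs well in all nearby environments. For linear MDPs with feature dimension $d$ and horizon $H$, the main theorem of Wang, Shi and Chi (2024, Theorem 1) shows that a pessimistic penalty with coefficient $\widetilde O(\sqrt d H)$ suffices, whatever the quality of the data.

The difficulty is statistical dependence. The value function regressed at step $h$ is computed from later parts of the same trajectories. The usual remedy is a union bound over all value functions that the algorithm might produce. When the penalty is parametrized by a $d\times d$ matrix, this costs an extra factor $\sqrt d$. Existing proofs avoid the loss either by decoupling the time steps or by assuming well-explored data. This raises a question:

> *Does a plain union bound already give the coefficient $\widetilde O(\sqrt d H)$?*

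### 1.1 Main contribution

We show that it does.

- **A short proof of the main theorem.** Since the features are nonnegative, the penalty merely shifts the weight vector. The regression targets therefore depend on only $d+1$ parameters. We round these parameters to a grid, apply Hoeffding's inequality to each regression coefficient, and telescope (Appendix B.1).
- **A stronger statement.** Theorem 1 holds with or without subsampling and against all comparator policies at once. Its failure probability is $\delta$ instead of $3\delta$.
- **The same sample complexities.** Corollary 1 recovers the rate $\widetilde O(C^\star_{\rm rob}d^2H^4/\epsilon^2)$ under partial coverage, as well as the rate under full coverage.

| Analysis | Coverage | Treatment of dependence | Concentration tool |
|---|---|---|---|
| Wang, Shi and Chi (2024) | arbitrary | count estimates and a coupling with independent data, then a net for the dual variable | self-normalized martingale bound |
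| Liu and Xu (2024) | full, with burn-in | reference–advantage decomposition | self-normalized martingale bound |
| This paper | arbitrary | one grid | Hoeffding's inequality |

*Table 1: Proofs that attain the penalty coefficient $\widetilde O(\sqrt dH)$.*

### 1.2 Related works

**Linear MDPs.** Uniform concentration over a cover of the value functions is the method of Jin et al. (2020). The pessimism argument in our last step is due to Jin, Yang and Wang (2021). The closest precedent for our main idea is Zanette, Wainwright and Brunskill (2021). Their actor–critic algorithm perturbs the regression weights precisely so that pessimism does not enlarge the function class. We observe that DROP already has this property.

**Robust linear MDPs.** The model goes back to Goyal and Grand-Clément (2023) and Ma et al. (2022). We take the algorithm, and the device of telescoping along a worst-case kernel for the estimated values, from Wang, Shi and Chi (2024). Liu and Xu (2024) obtain a bound of the form (6) below without subsampling, but under full coverage. For a regularized model without coverage, Tang, Liu and Xu (2025) use the same penalty with coefficient $\widetilde O(dH)$. The elementary identity (4) is not new; see, for example, the bonus of Liu, Wang and Xu (2024). We are not aware of its earlier use to prove the present theorem.

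**Notation.** We write $[n]=\{1,\dots,n\}$, $\|x\|_A=\sqrt{x^\top Ax}$, $\mu f=\int f\,\mathrm d\mu$ and $[V]_\alpha=\min\{V,\alpha\}$. The $i$-th standard basis vector is $\mathbb 1_i$.

## 2 Problem Setup

**Robust linear MDPs.** The nominal MDP has state space $\mathcal S$, action space $\mathcal A$, deterministic rewards $r_h(s,a)\in[0,1]$ and transition kernels $P^0_h$ for $h\in[H]$.

**Assumption 1 (Linear MDPs).** There is a known feature map $\phi:\mathcal S\times\mathcal A\to[0,\infty)^d$ such that
$$r_h(s,a)=\phi(s,a)^\top\theta_h,\qquad P_h^0(\cdot\mid s,a)=\sum_{i=1}^d\phi_i(s,a)\mu^0_{h,i},\qquad \|\theta_h\|_2\le\sqrt d .$$

**Assumption 2 ($d$-rectangularity).** Each $\mu^0_{h,i}$ is a probability measure. Let $\mathcal U_{h,i}$ be the set of probability measures within total variation distance $\rho\ge0$ of it. The uncertainty set $\mathcal P^\rho$ consists of the kernels $P$ for which every $P_h(\cdot\mid s,a)$ has the form $\sum_i\phi_i(s,a)\mu_i$ with $\mu_i\in\mathcal U_{h,i}$.

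Comparing total masses gives $\sum_i\phi_i(s,a)=1$. Thus $\phi(s,a)$ is a probability vector, and $\|\phi(s,a)\|_2\le1$.

**Offline data.** We observe $K$ independent trajectories $(s_h^\tau,a_h^\tau,r_h^\tau,s_{h+1}^\tau)_{h\in[H]}$, $\tau\in[K]$, of a behavior policy in the nominal MDP. The law of $(s_h^\tau,a_h^\tau)$ is denoted $d_h^{\rm b}$.

**Learning goal.** The value and robust value of a policy $\pi$ are
$$V_1^{\pi,P}(s)=\mathbb E_{\pi,P}\Big[\sum_{h=1}^Hr_h(s_h,a_h)\Bigm| s_1=s\Big],\qquad V_1^{\pi,\rho}(s)=\inf_{P\in\mathcal P^\rho}V_1^{\pi,P}(s).$$
Unless we condition on it, $s_1$ is drawn from an initial distribution $\zeta$, and we write $V(\zeta)=\mathbb E_{s\sim\zeta}V(s)$. With $\pi^\star$ an optimal robust policy, the goal is to bound
$$\operatorname{SubOpt}(\widehat\pi)=V_1^{\pi^\star,\rho}(\zeta)-V_1^{\widehat\pi,\rho}(\zeta).$$
As in the original paper, all functions that occur are taken to be measurable, and greedy actions are taken to exist.

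## 3 Algorithm and Performance Guarantees

Sections 3.1 and 3.2 restate DROP, with regularization parameter $\lambda_0=1$.

### 3.1 Empirical robust Bellman operator and strong duality

For bounded $V$, rectangularity and $\phi\ge0$ show that the robust Bellman operator is
$$\mathbb B_hV:=r_h+\inf_{P\in\mathcal P^\rho}P_hV=\phi^\top w_h(V),\qquad w_{h,i}(V):=\theta_{h,i}+\inf_{\mu\in\mathcal U_{h,i}}\mu V. \tag{1}$$
Let $I_h\subseteq[K]$ index the samples used at step $h$. Put $x_h^\tau=\phi(s_h^\tau,a_h^\tau)$ and $\Lambda_h=\mathrm I+\sum_{\tau\in I_h}x_h^\tau(x_h^\tau)^\top$. For a bounded target $f$, the nominal regression coefficient and its ridge estimate are
$$u_h(f)=\theta_h+(\mu^0_{h,i}f)_{i\in[d]},\qquad \widehat u_h(f)=\Lambda_h^{-1}\sum_{\tau\in I_h}x_h^\tau\big(r_h^\tau+f(s_{h+1}^\tau)\big).$$
With $m=\inf V$ and $M=\sup V$, duality (Lemma 1 in Appendix A) gives
$$w_{h,i}(V)=\max_{\alpha\in[m,M]}\big\{u_{h,i}([V]_\alpha)-\rho(\alpha-m)\big\}. \tag{2}$$
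DROP uses the plug-in estimate, denoted $\widehat\theta_h+\widehat\nu_h^{\rho,V}$ in the original paper:
$$\widehat w_{h,i}(V)=\max_{\alpha\in[m,M]}\big\{\widehat u_{h,i}([V]_\alpha)-\rho(\alpha-m)\big\}. \tag{3}$$

### 3.2 The DROP algorithm

Let $\sigma_h\in\mathbb R^d$ have coordinates $\sigma_{h,i}=\|\mathbb 1_i\|_{\Lambda_h^{-1}}$. Since $\phi\ge0$, the penalty of DROP is linear in the features:
$$\Gamma_h(s,a):=\gamma_0\sum_{i=1}^d\|\phi_i(s,a)\mathbb 1_i\|_{\Lambda_h^{-1}}=\gamma_0\,\phi(s,a)^\top\sigma_h. \tag{4}$$
Starting from $\widehat V_{H+1}=0$, the algorithm computes, for $h=H,\dots,1$,
$$\begin{aligned}
\bar Q_h&=\phi^\top\widehat w_h(\widehat V_{h+1})-\Gamma_h, & \widehat Q_h&=\min\{H-h+1,\max\{0,\bar Q_h\}\},\\
\widehat\pi_h(s)&\in\arg\max_a\widehat Q_h(s,a), & \widehat V_h(s)&=\max_a\widehat Q_h(s,a).
\end{aligned} \tag{5}$$

DROP chooses $I_h$ by *two-fold subsampling*. It splits the trajectories into equal auxiliary and main halves, with visit counts $N_h^{\rm aux}(s)$ and $N_h^{\rm main}(s)$. With $L=\log(KH/\delta)$, it sets
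$$N_h^{\rm trim}(s)=\max\Big\{0,\ N_h^{\rm aux}(s)-10\sqrt{N_h^{\rm aux}(s)L}\Big\}.$$
It then keeps $\min\{\lfloor N_h^{\rm trim}(s)\rfloor,N_h^{\rm main}(s)\}$ randomly chosen main transitions from each $(h,s)$.

The main proof needs just one property of this rule. Call a selection rule *admissible* if the following holds for each $h$ separately:

> Given $I_h$ and $(s_h^\tau,a_h^\tau)_{\tau\in I_h}$, the states $(s_{h+1}^\tau)_{\tau\in I_h}$ are independent with laws $P_h^0(\cdot\mid s_h^\tau,a_h^\tau)$.

Under two-fold subsampling, $I_h$ is determined by the auxiliary half, the step-$h$ states of the main half, and independent randomness. The rule is therefore admissible, by the Markov property and the independence of the trajectories. So is the rule $I_h=[K]$, which keeps all the data.

### 3.3 Performance guarantees

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and set*
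$$\xi=\log(3HK/\delta),\qquad\gamma_0=6H\sqrt{d\xi}.$$
*Run (5) with any admissible selection rule. With probability at least $1-\delta$, every policy $\pi$ satisfies*
$$V_1^{\pi,\rho}(\zeta)-V_1^{\widehat\pi,\rho}(\zeta)\le 2\gamma_0\sup_{P\in\mathcal P^\rho}\sum_{h=1}^H\sum_{i=1}^d\mathbb E_{\pi,P}\Big[\|\phi_i(s_h,a_h)\mathbb 1_i\|_{\Lambda_h^{-1}}\Big]. \tag{6}$$

The proof is in Appendix B.1. To obtain Theorem 1 of Wang, Shi and Chi (2024), use two-fold subsampling, take $\pi=\pi^\star$, and move the supremum inside the sums.

The option $I_h=[K]$ matters for continuous state spaces. If the law of $s_h^\tau$ has no atoms, the two halves almost surely share no state at step $h$, and two-fold subsampling discards every sample at that step.

**Partial and full feature coverage.** Let $G_h=\mathbb E_{d_h^{\rm b}}[\phi\phi^\top]$. The two coverage conditions of the original paper are as follows.

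**Assumption 3 (Clipped concentrability).** For some $C^\star_{\rm rob}\in[1,\infty)$ and all $z\in\mathbb R^d$, $h\in[H]$, $i\in[d]$ and $P\in\mathcal P^\rho$,
$$\min\big\{d\,\mathbb E_{\pi^\star,P}[\phi_i(s_h,a_h)^2],\,1\big\}\,z_i^2\le C^\star_{\rm rob}\,z^\top G_hz .$$

**Assumption 4 (Full coverage).** $\kappa:=\min_h\lambda_{\min}(G_h)>0$.

Like its original counterparts, the next result concerns discrete laws $d_h^{\rm b}$. Let $d_{\min}^{\rm b}$ be their smallest positive mass.

**Corollary 1.** *In the setting of Theorem 1, use two-fold subsampling and suppose $K\ge2000L/d_{\min}^{\rm b}$. With probability at least $1-2\delta$,*
$$\operatorname{SubOpt}(\widehat\pi)\le\begin{cases}96\,dH^2\sqrt{C^\star_{\rm rob}\,\xi/K}&\text{under Assumption 3},\\[2pt] 48\,H^2\sqrt{d\xi/(\kappa K)}&\text{under Assumption 4}.\end{cases}$$

This implies Corollaries 1 and 2 of the original paper. The proof is in Appendix B.2.

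## 4 Conclusion

The penalty of DROP is a shift of the weight vector, so a union bound over $d+1$ parameters handles the dependence between time steps. The main guarantee then needs neither independent data across steps nor self-normalized concentration. The separate guarantee for the variance-weighted algorithm DROP-V is not treated here.

## References

- Goyal, V. and Grand-Clément, J. (2023). Robust Markov decision processes: Beyond rectangularity. *Mathematics of Operations Research*, 48(1).
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.
- Iyengar, G. (2005). Robust dynamic programming. *Mathematics of Operations Research*, 30(2).
- Jin, C., Yang, Z., Wang, Z. and Jordan, M. I. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Jin, Y., Yang, Z. and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*. arXiv:2012.15085.
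- Liu, Z., Wang, W. and Xu, P. (2024). Upper and lower bounds for distributionally robust off-dynamics reinforcement learning. arXiv:2409.20521.
- Liu, Z. and Xu, P. (2024). Minimax optimal and computationally efficient algorithms for distributionally robust offline reinforcement learning. *NeurIPS*. arXiv:2403.09621.
- Ma, X., Liang, Z., Blanchet, J., Liu, M., Xia, L., Zhang, J., Zhao, Q. and Zhou, Z. (2022). Distributionally robust offline reinforcement learning with linear function approximation. arXiv:2209.06620.
- Shi, L., Li, G., Wei, Y., Chen, Y., Geist, M. and Chi, Y. (2023). The curious price of distributional robustness in reinforcement learning with a generative model. *NeurIPS*.
- Tang, C., Liu, Z. and Xu, P. (2025). Robust offline reinforcement learning with linearly structured $f$-divergence regularization. *ICML*. arXiv:2411.18612.
- Wang, H., Shi, L. and Chi, Y. (2024). Sample complexity of offline distributionally robust linear Markov decision processes. *Reinforcement Learning Conference*. arXiv:2403.12946.
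- Zanette, A., Wainwright, M. J. and Brunskill, E. (2021). Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*. arXiv:2108.08812.

## A Technical Lemmas

**Hoeffding's inequality (Hoeffding, 1963).** Suppose the $Y_\tau$ are independent and lie in intervals whose squared lengths sum to at most $B^2$. Then, for $t>0$,
$$\mathbb P\Big(\Big|\sum_\tau(Y_\tau-\mathbb EY_\tau)\Big|>tB\Big)\le2e^{-2t^2}.$$

The duality behind (2) is standard (Iyengar, 2005; Shi et al., 2023). We include a proof for completeness.

**Lemma 1.** *Let $\mathcal U$ be the total variation ball of radius $\rho$ around a probability measure $\mu^0$. For bounded $V$ with $m=\inf V$ and $M=\sup V$,*
$$\inf_{\mu\in\mathcal U}\mu V=\max_{\alpha\in[m,M]}\big\{\mu^0[V]_\alpha-\rho(\alpha-m)\big\}.$$

*Proof.* Since $[V]_\alpha$ takes values in $[m,\alpha]$, every $\mu\in\mathcal U$ satisfies $\mu V\ge\mu[V]_\alpha\ge\mu^0[V]_\alpha-\rho(\alpha-m)$.

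If $\rho\ge1$, then $\mathcal U$ contains all point masses, and $\alpha=m$ gives equality. Otherwise, choose a quantile $\alpha\in[m,M]$ with $\mu^0(V>\alpha)\le\rho\le\mu^0(V\ge\alpha)$. Move mass $\rho$ to a single state $s$, taking all the mass of $\{V>\alpha\}$ and the remainder from $\{V=\alpha\}$. The resulting $\mu\in\mathcal U$ has $\mu V=\mu^0[V]_\alpha-\rho(\alpha-V(s))$. Take the infimum over $s$. ∎

## B Analysis for DROP

### B.1 Proof of Theorem 1

Note that $\xi>1$. Since $\mathrm I\preceq\Lambda_h\preceq(K+1)\mathrm I$, we have $(K+1)^{-1/2}\le\sigma_{h,i}\le1$. If $d>K$, then (4) gives $\Gamma_h\ge\gamma_0/\sqrt d\ge H$, and (6) is trivial. So assume $d\le K$.

For a given pair $(h,i)$, put $g=\Lambda_h^{-1}\mathbb 1_i$ and $c_\tau=g^\top x_h^\tau$ for $\tau\in I_h$. Then
$$\widehat u_{h,i}(f)=\sum_{\tau\in I_h} c_\tau\big(r_h^\tau+f(s_{h+1}^\tau)\big),\qquad \|g\|_2^2+\|c\|_2^2=g^\top\Lambda_hg=\sigma_{h,i}^2. \tag{7}$$
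In particular, $\|c\|_1\le\sqrt K\,\sigma_{h,i}$.

**Step 1: the regression targets have $d+1$ parameters.** By (4),
$$\bar Q_h=\phi^\top v_h,\qquad v_h:=\widehat w_h(\widehat V_{h+1})-\gamma_0\sigma_h .$$
Since $0\le\widehat V_{h+1}\le H-1$, (7) shows that each $\widehat u_{h,i}([\widehat V_{h+1}]_\alpha)$ in (3) has absolute value at most $H\sqrt K$. So does the maximum in (3), because $\rho(\alpha-m)$ is nonnegative and vanishes at $\alpha=m$. Hence
$$\|v_h\|_\infty\le H\sqrt K+\gamma_0\le R:=7H\sqrt{K\xi}.$$
Let $\mathcal F$ be the deterministic family of functions
$$f_{v,\alpha}(s)=\min\Big\{\alpha,\ \max\big\{0,\ \sup_a\phi(s,a)^\top v\big\}\Big\},\qquad (v,\alpha)\in[-R,R]^d\times[0,H-1].$$
With $v_{H+1}=0$, (5) gives $[\widehat V_{h+1}]_\alpha=f_{v_{h+1},\alpha}$ for $0\le\alpha\le H-h$. Thus $\mathcal F$ contains every target that the algorithm regresses.

**Step 2: Hoeffding's inequality on a grid.** We claim that, with probability at least $1-\delta$,
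$$|\widehat u_{h,i}(f)-u_{h,i}(f)|\le\gamma_0\sigma_{h,i}\qquad\text{for all }h\in[H],\ i\in[d],\ f\in\mathcal F. \tag{8}$$
We have $r_h+P_h^0f=\phi^\top u_h(f)$ and $\sum_\tau c_\tau x_h^\tau=(\Lambda_h-\mathrm I)g=\mathbb 1_i-g$. Therefore
$$\widehat u_{h,i}(f)-u_{h,i}(f)=\underbrace{\sum_{\tau\in I_h} c_\tau\big(f(s_{h+1}^\tau)-P_h^0f(s_h^\tau,a_h^\tau)\big)}_{Z(f)}-\,g^\top u_h(f).$$
Since $\|u_h(f)\|_2\le\sqrt d+(H-1)\sqrt d$, (7) gives $|g^\top u_h(f)|\le H\sqrt d\,\sigma_{h,i}$.

For a fixed $f\in\mathcal F$, condition on $I_h$ and $(s_h^\tau,a_h^\tau)_{\tau\in I_h}$. This fixes $c$ and $\sigma_{h,i}$. By admissibility, (7) and Hoeffding's inequality,
$$|Z(f)|\le3H\sqrt{d\xi}\,\sigma_{h,i} \tag{9}$$
except with probability $2e^{-18d\xi}$.

Consider the grid of parameters $(v,\alpha)$ whose coordinates are integer multiples of $H/\sqrt K$. Each coordinate takes at most $14K\sqrt\xi+1\le e^{3\xi}$ values, because $e^{2\xi}\ge9K$ and $e^\xi\ge2\sqrt\xi$. The grid thus has at most $e^{3(d+1)\xi}\le e^{6d\xi}$ points. Hence (9) holds for all $h$, $i$ and grid points, except with probability
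$$Hd\cdot e^{6d\xi}\cdot2e^{-18d\xi}\le2HKe^{-\xi}\le\delta .$$

Now take any $f=f_{v,\alpha}\in\mathcal F$ and round its parameters toward zero onto the grid. Since $\phi(s,a)$ is a probability vector, $f$ changes by at most $H/\sqrt K$ at every state. So $Z(f)$ changes by at most $2H\|c\|_1/\sqrt K\le2H\sigma_{h,i}$. Adding the three contributions proves (8):
$$|\widehat u_{h,i}(f)-u_{h,i}(f)|\le\big(\sqrt d+3\sqrt{d\xi}+2\big)H\sigma_{h,i}\le\gamma_0\sigma_{h,i}.$$

**Step 3: pessimism and telescoping.** Fix a dataset and selection for which (8) holds. By Step 1, the objectives in (2) and (3) for $V=\widehat V_{h+1}$ differ by at most $\gamma_0\sigma_{h,i}$, and so do their maxima. Multiplying by $\phi_i\ge0$ and summing over $i$ gives $0\le\mathbb B_h\widehat V_{h+1}-\bar Q_h\le2\Gamma_h$. Since $\mathbb B_h\widehat V_{h+1}$ takes values in $[0,H-h+1]$, clipping preserves both inequalities:
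$$0\le\mathbb B_h\widehat V_{h+1}-\widehat Q_h\le2\Gamma_h. \tag{10}$$
For any policy $\pi$ and kernel $P$, telescoping gives
$$V_1^{\pi,P}(s)-\widehat V_1(s)=\sum_{h=1}^H\mathbb E_{\pi,P}\Big[(r_h+P_h\widehat V_{h+1})(s_h,a_h)-\widehat V_h(s_h)\Bigm|s_1=s\Big]. \tag{11}$$

First take $\pi=\widehat\pi$ and any $P\in\mathcal P^\rho$. Then $\widehat V_h(s_h)=\widehat Q_h(s_h,a_h)$, so each integrand in (11) is nonnegative by (1) and (10). Hence $V_1^{\widehat\pi,\rho}\ge\widehat V_1$.

Next take any $\pi$ and any $\eta>0$. Choose $\mu_{h,i}\in\mathcal U_{h,i}$ that attain the infimum in (1) for $\widehat V_{h+1}$ to within $\eta$, and put $P_h=\sum_i\phi_i\mu_{h,i}$. Then $P\in\mathcal P^\rho$. Since $\widehat V_h(s_h)\ge\widehat Q_h(s_h,a_h)$, (10) bounds each integrand in (11) by $2\Gamma_h(s_h,a_h)+\eta$. Therefore
$$V_1^{\pi,\rho}(\zeta)-V_1^{\widehat\pi,\rho}(\zeta)\le V_1^{\pi,P}(\zeta)-\widehat V_1(\zeta)\le2\sum_{h=1}^H\mathbb E_{\pi,P}[\Gamma_h(s_h,a_h)]+H\eta .$$
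Bound the right side by its supremum over $P\in\mathcal P^\rho$ and let $\eta\to0$. This is (6). ∎

### B.2 Proof of Corollary 1

**Step 1: counting the retained samples.** We use the Chernoff bound $\mathbb P(X<\mathbb EX/2)\le e^{-\mathbb EX/8}$ for binomial $X$. Fix $(h,s,a)$ with $d_h^{\rm b}(s,a)>0$, and let $d_h^{\rm b}(s)$ be the state marginal.

Both $N_h^{\rm aux}(s)$ and $N_h^{\rm main}(s)$ are at least $Kd_h^{\rm b}(s)/4\ge500L$, except with probability $2e^{-125L}$. In that case $\lfloor N_h^{\rm trim}(s)\rfloor\ge N_h^{\rm aux}(s)/2$, so at least $Kd_h^{\rm b}(s)/8$ samples at $s$ are kept.

The selection ignores their actions. Conditionally on the step-$h$ states and the selection, the number kept at $(s,a)$ is therefore binomial with mean at least $Kd_h^{\rm b}(s,a)/8\ge250L$. It is at least $Kd_h^{\rm b}(s,a)/16$, except with probability $e^{-31L}$.

There are at most $H/d^{\rm b}_{\min}\le HK$ such triples, and $3HKe^{-31L}\le\delta$ because $K\ge2$. So, with probability at least $1-\delta$,
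$$\Lambda_h\succeq KG_h/16\qquad\text{for all }h. \tag{12}$$

**Step 2: bounding the penalty.** Fix $h$ and $P\in\mathcal P^\rho$, and put $p_i=\mathbb E_{\pi^\star,P}[\phi_i(s_h,a_h)]$, so that $\sum_ip_i=1$. The $h$-th summand in (6) is $\sum_ip_i\sigma_{h,i}$.

Under Assumption 4, (12) gives $\sum_ip_i\sigma_{h,i}\le4/\sqrt{\kappa K}$.

Under Assumption 3, take $z=\Lambda_h^{-1}\mathbb 1_i$, for which $z_i=z^\top\Lambda_hz=\sigma_{h,i}^2$. Jensen's inequality and (12) give
$$\min\{\sqrt d\,p_i,1\}\,\sigma_{h,i}\le4\sqrt{C^\star_{\rm rob}/K}.$$
Since $p_i=\min\{\sqrt d\,p_i,1\}\cdot\max\{d^{-1/2},p_i\}$, it follows that
$$\sum_ip_i\sigma_{h,i}\le4\sqrt{C^\star_{\rm rob}/K}\,\sum_i\big(d^{-1/2}+p_i\big)\le8\sqrt{dC^\star_{\rm rob}/K}.$$
Multiplying each bound by $2\gamma_0H=12H^2\sqrt{d\xi}$ gives the two claims. ∎
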